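\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{mathtools}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bC}{\mathbb{C}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Second-Order Free Convolution]{On Second-Order Free Convolution and the Loss of Half a Derivative for Linear Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider independent self-adjoint random matrix ensembles which have second-order limit distributions, whose norms are bounded outside events of probability $o(N^{-8})$, and whose $1$-Lipschitz linear statistics have uniformly bounded variance. Diaz and Mingo proved a central limit theorem (CLT) for the $C^1$ linear statistics of each such ensemble. They asked whether the variance bound is inherited by the free sum $X_N+U_NY_NU_N^*$, where $U_N$ is a Haar unitary, and which limiting covariances can occur.

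We answer both questions. The variance bound is not inherited, and the loss is exactly half a derivative. The CLT holds for the free sum, and for every self-adjoint polynomial in independently rotated ensembles of this kind, for bounded test functions of H\"older class $C^s$ with $s>3/2$. It can fail for $s=3/2$. For $1\le s<3/2$ the worst-case variance is of order $N^{2-4s/3}$. The limiting covariances are precisely the symmetric positive semidefinite Fr\'echet integrals of the derivatives. When paired with the first-order laws, they are closed under second-order free additive convolution.
\end{abstract}

\maketitle

\section{Introduction}

Voiculescu \cite{V} discovered that independently rotated matrices become free as their size grows. In particular, if $U_N$ is a Haar unitary, the limiting spectral law of the \emph{free sum} $X_N+U_NY_NU_N^*$ is the free convolution of the limiting laws of the summands. Second-order freeness \cite{MS,MSS,CMSS} carries this principle over to fluctuations. It is formulated for ensembles $(X_N)_N$ with a \emph{second-order limit distribution}, which means that, for polynomials $q_1,q_2,\ldots$,
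\begin{itemize}
\item[i)] $N^{-1}\E\Tr q_1(X_N)$ and $\Cov(\Tr q_1(X_N),\Tr q_2(X_N))$ converge as $N\to\infty$;
\item[ii)] the joint cumulants of order at least three of the variables $\Tr q_j(X_N)$ tend to zero.
\end{itemize}
This is a central limit theorem (CLT) for the linear statistics $\Tr f(X_N)$ with polynomial $f$, and it passes from independent summands to their free sum. In this paper we ask whether a CLT for test functions of finite smoothness passes to the free sum as well.

Diaz and Mingo \cite{DM} gave a framework for this question. To i) and ii) they add a tail bound for $\|X_N\|$ and the inequality
\begin{equation}\label{eq:A2}
\Var(\Tr f(X_N))\le K\|f'\|_\infty^2 .
\end{equation}
We call such ensembles \emph{admissible}. For them the CLT extends to $C^1$ test functions, and the limiting covariance is an integral $\iint f'(x)g'(y)\,\mathrm du(x,y)$ against a function $u$ of bounded Fr\'echet variation. Question Q1 of \cite{DM} asks which $u$ arise. Question Q2 asks whether \eqref{eq:A2} is inherited by the free sum, with a view to defining an analytic second-order free convolution $\boxplus_2$.

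We show that the answer to Q2 is negative, and we determine the regularity that survives. For independent admissible summands:
\begin{itemize}
\item The CLT for the free sum holds for bounded test functions of class $C^s$ when $s>3/2$, and it can fail when $s=3/2$. The positive statement holds for every self-adjoint polynomial in any number of independently rotated admissible ensembles.
\item For $1\le s<3/2$ the variance on the unit ball of $C^s$ is $O(N^{2-4s/3})$, and this order is attained. Thus the constant in \eqref{eq:A2} can grow like $N^{2/3}$.
\item For every $(Y_N)_N$ whose limiting law is not a point mass, the GUE included, some $(X_N)_N$ makes this variance unbounded for all $1\le s<3/2$.
\end{itemize}
We also answer Q1: symmetry and positivity are the only constraints on the covariance. The ensembles we construct for this purpose satisfy a nonlinear version of \eqref{eq:A2}, which free sums do inherit. Consequently $\boxplus_2$ exists, as an operation on pairs consisting of a first-order law and a covariance, in spite of the answer to Q2.

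The exponent $3/2$ comes from two estimates. First, \eqref{eq:A2} implies that only about $\delta^{-3/2}$ eigenvalues can move by more than $\delta$ from one sample to another (Lemma~\ref{lem:move}). Second, after averaging over the unitaries, a $C^s$ statistic of the sum equals a sum of linear statistics of the summands, up to an error bounded by the sum of the $s$-th powers of these moves (Lemma~\ref{lem:linear}). Moves in incoherent directions cancel in a linear statistic. Our examples show that they need not cancel in the error.

CLTs beyond polynomial test functions are known for free sums of nonrandom matrices \cite[Ch.~10]{PS}, \cite{BSX}, and for polynomials in classical ensembles \cite{CN}. In those models the randomness is explicit, whereas here we have only variance bounds for linear statistics of the summands. The closest precedent for Lemma~\ref{lem:move} is the Wasserstein rate $N^{-2/3}$ obtained under concentration hypotheses by Meckes and Meckes \cite{MM1}; see also Bobkov and G\"otze \cite{BG}. Our upper bound for $s=1$ is a version of that rate. The use of random signs in its proof goes back to Littlewood's work on bilinear forms \cite{L}. Lemma~\ref{lem:linear} rests on the operator H\"older estimates of Aleksandrov and Peller \cite{AP1,AP2}. A regularity exponent $3/2$ also appears, as a sufficient condition, in Shcherbina's CLT for Wigner matrices \cite{S}, where it was later lowered \cite{SW}. In the present problem it cannot be lowered.

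Section~\ref{sec:prelim} collects the results we quote. The main theorems are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:examples} contains examples, among them the ensembles behind the lower bounds. In Section~\ref{sec:analytic} we characterize the limiting covariances and construct $\boxplus_2$. Section~\ref{sec:end} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\begin{notation}
For an $N\times N$ matrix $A$ we write $\tr A=N^{-1}\Tr A$, $\|A\|_p$ for the Schatten norm, and $\|A\|=\|A\|_\infty$. For vectors, $\|\cdot\|_p$ is the $\ell^p$ norm. If $A$ is self-adjoint, $\lambda(A)$ is the vector of its eigenvalues in increasing order and $n_+(A)$ is the number of positive ones. Test functions are real valued. For $1\le s<2$, we let $C_b^s$ be the Banach space of those $f\in C^1(\bR)$ for which
\[
\|f\|_{C^s}=\|f\|_\infty+\|f'\|_\infty+\sup_{x\ne y}\frac{|f'(x)-f'(y)|}{|x-y|^{s-1}}<\infty .
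\]
Constants $c,C>0$ may change from line to line and do not depend on $N$.
\end{notation}

\subsection{Admissible Ensembles}

An \emph{ensemble} is a sequence $X=(X_N)_N$ of random self-adjoint $N\times N$ matrices whose entries have moments of all orders. The assumptions of \cite{DM} are the following.
\begin{itemize}
\item[\textbf{A0.}] The limits in i) exist.
\item[\textbf{A1.}] For some $M>0$, we have $\bP(\|X_N\|>M)=o(N^{-8})$.
\item[\textbf{A2.}] For some $K$, \eqref{eq:A2} holds for all $N$ and all $f\in C^1(\bR)$.
\end{itemize}
So $X$ is admissible when it satisfies A0, A1, A2 and ii). By mollification, A2 extends to all Lipschitz $f$.

\begin{definition}
An \emph{analytic pair} $(\mu,\rho)$ on $[-M,M]$ consists of a probability measure $\mu$ on $[-M,M]$ and a form $\rho(f,g)=B(f',g')$ on $C^1([-M,M])$, where $B$ is a bounded real bilinear form on $C([-M,M])$.
\end{definition}

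By Fr\'echet's theorem \cite{F}, such forms $B$ are exactly the integrals against functions $u$ of bounded Fr\'echet variation. Analytic pairs are therefore the analytic second-order non-commutative probability spaces of \cite{DM}.

\begin{theorem}[Diaz and Mingo \cite{DM}]\label{thm:DM}
If $X$ satisfies A0, A1 and A2, the limits in i) equal $\int q_1\,\mathrm d\mu_X$ and $\rho_X(q_1,q_2)$ for a unique analytic pair $(\mu_X,\rho_X)$ on $[-M,M]$. If $X$ is admissible and $f\in C^1(\bR)$ is polynomially bounded, the centered variables $\Tr f(X_N)$ converge in law to $\mathcal N(0,\rho_X(f,f))$.
\end{theorem}

Let $X^{(1)},\ldots,X^{(d)}$ be ensembles and let $U_1,\ldots,U_d$ be $N\times N$ Haar unitaries, all independent. For a self-adjoint polynomial $P$ in $d$ non-commuting variables, put
\begin{equation}\label{eq:Z}
Z_N=P\big(U_1X_N^{(1)}U_1^*,\ldots,U_dX_N^{(d)}U_d^*\big).
\end{equation}
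Up to unitary conjugation, the free sum is the case $P=x_1+x_2$. We use asymptotic second-order freeness in the following form.

\begin{theorem}[Mingo, \'Sniady and Speicher {\cite[\S3]{MSS}}]\label{thm:MSS}
If each $X^{(j)}$ has a second-order limit distribution, then so does $Z$. It depends only on $P$ and on the second-order limit distributions of the $X^{(j)}$.
\end{theorem}

\subsection{Matrix Estimates}

For self-adjoint $A$ and $B$, Lidskii's theorem gives
\begin{equation}\label{eq:lidskii}
\|\lambda(A)-\lambda(B)\|_1\le\|A-B\|_1\le\sqrt N\,\|A-B\|_2 .
\end{equation}
If $V$ is an $N\times n$ matrix, $D$ is a positive definite $n\times n$ matrix, and $x\in\bR$ is not an eigenvalue of $A$, then
\begin{equation}\label{eq:inertia}
n_+(A+VDV^*-x)=n_+(A-x)+n_+\big(V^*(x-A)^{-1}V-D^{-1}\big).
\end{equation}
To see this, compute the inertia of $\left(\begin{smallmatrix}A-x&V\\V^*&-D^{-1}\end{smallmatrix}\right)$ from each of its two Schur complements.

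\begin{theorem}[Aleksandrov and Peller \cite{AP1,AP2}]\label{thm:AP}
Let $0<\alpha<1$ and $1<p\le\infty$. If $|h(x)-h(y)|\le|x-y|^\alpha$ on $\bR$, then for self-adjoint matrices of any size,
\[
\|h(A)-h(B)\|_{p/\alpha}\le C_{\alpha,p}\|A-B\|_p^\alpha .
\]
\end{theorem}

We need two facts about Haar unitaries. A function of $(U_1,\ldots,U_d)$ which is $\Lambda$-Lipschitz in the Hilbert--Schmidt norm has variance at most $C\Lambda^2/N$; see \cite{MM2}. Also, if $T$ is self-adjoint with $\Tr T=0$, the entries of $U^*TU$ are centered and
\begin{equation}\label{eq:haar}
\E|(U^*TU)_{ik}|^2=\frac{\Tr T^2}{N^2-1}\quad(i\neq k),\qquad
\E|(U^*TU)_{ii}|^2=\frac{\Tr T^2}{N(N+1)} .
\end{equation}

\section{CLT for the Linear Statistics of Free Sums and Polynomials}\label{sec:main}

For $Z_N$ as in \eqref{eq:Z}, let
\[
S_N(f)=\Tr f(Z_N)-\E\Tr f(Z_N),\qquad v_N(s)=\sup_{\|f\|_{C^s}\le1}\E S_N(f)^2 .
\]

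\begin{theorem}\label{thm:upper}
If $X^{(1)},\ldots,X^{(d)}$ satisfy A1 and A2, then for all $N\ge2$,
\[
v_N(s)\le C\begin{cases}N^{2-4s/3},&1\le s<3/2,\\ (\log N)^2,&s=3/2,\\ 1,&3/2<s<2,\end{cases}
\]
where $C$ depends only on $s$, $P$ and the bounds in A1 and A2.
\end{theorem}

The next theorem also involves a nonlinear form of A2.
\begin{itemize}
\item[\textbf{A2$^*$.}] For some $K$, we have $\Var F(\lambda(X_N))\le K$ for all $N$ and all $F:\bR^N\to\bR$ that are $1$-Lipschitz in the $\ell^1$ norm.
\end{itemize}
Taking $F(x)=\sum_if(x_i)$ shows that A2$^*$ implies A2.

\begin{theorem}\label{thm:clt}
Let $X^{(1)},\ldots,X^{(d)}$ be admissible.
\begin{itemize}
\item[$(a)$] If each $X^{(j)}$ satisfies A2$^*$, then $Z$ is admissible and satisfies A2$^*$.
\item[$(b)$] With or without A2$^*$, the second-order limit distribution of $Z$ is given by an analytic pair $(\mu_Z,\rho_Z)$ on a compact interval.
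\item[$(c)$] With or without A2$^*$, if $f\in C_b^s$ for some $s>3/2$, then $\E S_N(f)^2\to\rho_Z(f,f)$ and $S_N(f)$ converges in law to $\mathcal N(0,\rho_Z(f,f))$.
\end{itemize}
\end{theorem}

By $(b)$, the limiting variance $\rho_Z(f,f)$ makes sense for every $C^1$ function. Nevertheless the exponent in $(c)$ is optimal, and so are the powers of $N$ in Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:sharp}
There are an admissible ensemble $X$, with $0\le X_N\le2$ and $\rho_X=0$, and an admissible ensemble $Y$ of nonrandom orthogonal projections, such that $Z_N=X_N+U_NY_NU_N^*$ has the following properties.
\begin{itemize}
\item[$(a)$] For $1\le s\le3/2$ and all large $N$, we have $v_N(s)\ge cN^{2-4s/3}$.
\item[$(b)$] There is a compactly supported $f\in C_b^{3/2}$ for which $S_N(f)$ does not converge in law.
\end{itemize}
\end{theorem}

The case $s=1$ of $(a)$ answers Q2 of \cite{DM}. The projections in this theorem have rank of order $N^{1/3}$, so one might hope that a summand with a nondegenerate limit smooths the fluctuations enough to restore A2. No summand does so for all $X$.

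\begin{theorem}\label{thm:every}
Let $Y$ satisfy A0, A1 and A2, and suppose that $\mu_Y$ is not a point mass. There is an admissible ensemble $X$, independent of $Y$, of rank $o(N^{3/5})$ and with $\rho_X=0$, such that for $Z_N=X_N+U_NY_NU_N^*$, for $1\le s<3/2$ and for all large $N$,
\[
v_N(s)\ge cN^{(6-4s)/5}(\log N)^{-8}.
\]
\end{theorem}

In both theorems the uniform boundedness principle gives, for each $1\le s<3/2$, a single $f\in C^s_b$ with $\sup_N\Var(\Tr f(Z_N))=\infty$.

\section{Examples of Random Matrix Ensembles}\label{sec:examples}

\subsection{Example 1: Concentrated Ensembles}

Suppose that $\Var H(X_N)\le K/N$ for every $H$ which is $1$-Lipschitz in the Hilbert--Schmidt norm. Then A2$^*$ holds by \eqref{eq:lidskii}. This covers nonrandom matrices, the GUE, block Gaussian matrices, and $A_N+U_NB_NU_N^*$ with $A_N,B_N$ nonrandom and uniformly bounded. By Theorem~\ref{thm:clt}$(a)$, no regularity is lost when all the summands are admissible and of this kind.

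\subsection{Example 2: Two-Phase Ensembles}

Fix $a>0$ and an integer $L\ge2$. Let $m$ and $J$ be positive integers depending on $N$, and put
\[
\delta=\frac1{2LJ},\qquad n=\frac m\delta,\qquad a_k=a+k\delta\quad(1\le k\le 2LJ).
\]
We require $n\le N$. Divide the \emph{sites} $a_k$ into $J$ groups of $2L$ consecutive sites. Each group consists of $L$ pairs of sites symmetric about its midpoint.

Let $\zeta$ be uniform on $\{0,1\}$. The matrix $X_N$ is diagonal, its last $N-n$ entries are zero, and its first $n$ entries are placed as follows.
\begin{itemize}
\item If $\zeta=0$, every site has multiplicity $m$.
\item If $\zeta=1$, one pair is chosen uniformly in each group, independently, and its two sites have multiplicity $Lm$ each.
\end{itemize}
In our applications the parameters make sense for large $N$, and we put $X_N=0$ for the remaining $N$.

\begin{lemma}\label{lem:twophase}
If $\delta\to0$, $m^2\delta$ is bounded and $n/N$ converges, then $X$ is admissible and $\rho_X=0$.
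\end{lemma}

\begin{proof}
Clearly $\|X_N\|\le a+1$. Given either value of $\zeta$, every site has mean multiplicity $m$. Hence $\E(\Tr f(X_N)\mid\zeta)$ is constant, and the mean spectral law converges.

Given $\zeta=0$, the trace is nonrandom. Given $\zeta=1$, it is a constant plus $J$ independent terms of the form $Lm\big(f(t+y)+f(t-y)-2f(t)\big)$, where $t$ is the midpoint of a group and $0<y<L\delta$. Each term is at most $2L^2m\delta\|f'\|_\infty$ in modulus. The variance is therefore at most $2L^3m^2\delta\|f'\|_\infty^2$, which is A2.

If $f$ is a polynomial, each term is $O(m\delta^2)$, and $Jm^2\delta^4\to0$. By Hoeffding's inequality all centered moments of the trace tend to zero. This gives i) and ii) with $\rho_X=0$.
\end{proof}

\section{Analytic Pairs and Their Convolution}\label{sec:analytic}

The following theorem answers Q1 of \cite{DM}. It shows in particular that the first-order law places no restriction on the covariance.

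\begin{theorem}\label{thm:realize}
For an analytic pair $(\mu,\rho)$ on $[-M,M]$, the following are equivalent.
\begin{itemize}
\item[$(a)$] It gives the limits in i) for an ensemble satisfying A0, A1 and A2.
\item[$(b)$] The form $\rho$ is symmetric and $\rho(f,f)\ge0$ for all $f$.
\item[$(c)$] It gives the limits in i) for an admissible, unitarily invariant ensemble which satisfies A2$^*$ and $\|X_N\|\le M$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly $(c)$ implies $(a)$. Since polynomials are dense in $C^1([-M,M])$, $(a)$ implies $(b)$. Assume $(b)$, write $\rho(f,g)=B(f',g')$, and take $K$ with $B(h,h)\le K\|h\|_\infty^2$.

Let $m=\lfloor N^{1/4}\rfloor$ and $b=\lfloor N^{1/2}\rfloor$. Divide $[-M,M]$ into $m$ equal cells with midpoints $t_1,\ldots,t_m$. Let $h_1,\ldots,h_m$ be the piecewise linear partition of unity with nodes $t_l$ and $h_k(t_l)=\delta_{kl}$, constant outside $[t_1,t_m]$. By $(b)$ there is a centered Gaussian vector $\xi\in\bR^m$ with covariance $\Sigma_{kl}=B(h_k,h_l)$. Let $\theta$ be the nearest point map from $\bR$ onto $[-M/m,M/m]$.

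Give $X_N$ the eigenvalue $t_k+\theta(\xi_k/b)$ with multiplicity $b$, for each $k$. Choose the other $N-mb$ eigenvalues to be nonrandom points of $[-M,M]$ whose empirical law tends to $\mu$, and conjugate by an independent Haar unitary. Then $\|X_N\|\le M$, and the limiting law is $\mu$ because $mb=o(N)$.

For a polynomial $q$, Taylor's formula gives
\[
\Tr q(X_N)=\text{constant}+\sum_kq'(t_k)\xi_k+R_N,
\]
where
\[
|R_N|\le C_q\sum_k\Big(\frac{\xi_k^2}b+|\xi_k|\mathbf 1_{\{|\xi_k|>bM/m\}}\Big).
\]
Since $\Var\xi_k\le K$ and $b/m\sim N^{1/4}$, all moments of $R_N$ tend to zero. The Gaussian term has variance $B(h,h)$ with $h=\sum_kq'(t_k)h_k$, and $h\to q'$ uniformly. By polarization, i) and ii) hold with covariance $\rho$.

Finally, the map $\xi\mapsto\lambda(X_N)$ is $1$-Lipschitz from $\ell^1$ to $\ell^1$. Write $\xi=\Sigma^{1/2}\gamma$ with $\gamma$ standard Gaussian. By duality,
\[
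\|\Sigma^{1/2}\|_{\ell^2\to\ell^1}^2=\max_{\varepsilon_k=\pm1}B\Big(\sum_k\varepsilon_kh_k,\sum_k\varepsilon_kh_k\Big)\le K .
\]
The Gaussian Poincar\'e inequality now gives A2$^*$ with the same constant $K$.
\end{proof}

Let $\mathcal D$ be the set of analytic pairs, on any compact interval, that satisfy $(b)$. We identify two pairs when they agree on polynomials.

\begin{corollary}\label{cor:conv}
There is a unique operation $\boxplus_2:\mathcal D\times\mathcal D\to\mathcal D$ such that the free sum of any independent admissible ensembles $X$ and $Y$ has second-order limit distribution $(\mu_X,\rho_X)\boxplus_2(\mu_Y,\rho_Y)$. It is commutative and associative, with neutral element $(\delta_0,0)$.
\end{corollary}

\begin{proof}
Realize two elements of $\mathcal D$ as in Theorem~\ref{thm:realize}$(c)$. Their free sum is admissible by Theorem~\ref{thm:clt}$(a)$, so its limit lies in $\mathcal D$. By Theorem~\ref{thm:MSS}, any other admissible realizations give the same limit. The algebraic properties hold for the eigenvalue laws at every $N$, by invariance of Haar measure.
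\end{proof}

The operation can be computed from the second-order $R$-transform of \cite{CMSS}. The first-order law cannot be omitted from the data. For nonrandom summands we have $\rho_X=\rho_Y=0$, while $\rho_Z(x^2,x^2)$ is four times the product of the variances of $\mu_X$ and $\mu_Y$.

\section{Proofs of Theorems \ref{thm:upper}, \ref{thm:clt}, \ref{thm:sharp}, and \ref{thm:every}}\label{sec:proofs}

Take constants $M$ and $K$ in A1 and A2 which serve for all the $X^{(j)}$. Let $\chi$ be the nearest point map from $\bR$ onto $[-M,M]$, and define $\hat Z_N$ by \eqref{eq:Z} with $\chi(X_N^{(j)})$ in place of $X_N^{(j)}$. Then $\|\hat Z_N\|\le M'$, where $M'$ depends only on $M$ and $P$. Since $\chi$ is nondecreasing and $1$-Lipschitz, this truncation preserves both A2 and A2$^*$.

\begin{lemma}\label{lem:trunc}
For bounded $f$, the $L^2$ norm of $\Tr f(Z_N)-\Tr f(\hat Z_N)$ is at most $CN^{-3}\|f\|_\infty$. If the $X^{(j)}$ also satisfy A0, then $\E\|q(Z_N)-q(\hat Z_N)\|_1^2\to0$ for every polynomial $q$.
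\end{lemma}

\begin{proof}
By A1, $\bP(Z_N\ne\hat Z_N)=o(N^{-8})$, which gives the first claim. Under A0, H\"older's inequality for traces shows that $\E\tr q(Z_N)^4$ is bounded. Hence $\E\|q(Z_N)-q(\hat Z_N)\|_1^4=O(N^4)$, and the second claim follows from the Cauchy--Schwarz inequality.
\end{proof}

Let $Q=([-M,M]^N)^d$. For $\bx=(x^1,\ldots,x^d)\in Q$, put
\[
A(\bx)=\big(U_j\diag(x^j)U_j^*\big)_{j=1}^d .
\]
Then $\hat Z_N$ has the law of $P(A(\bx))$, where the vectors $x^j=\lambda(\chi(X_N^{(j)}))$ are independent of each other and of the unitaries. We write $\E_U$ and $\Var_U$ for integration over the unitaries alone.

For a tuple $A$, let $\|A\|_p=\sum_j\|A_j\|_p$. If $A$ and $B$ are tuples of matrices of norm at most $M$ and $W$ is a fixed polynomial, telescoping gives
\begin{equation}\label{eq:poly}
\|W(A)-W(B)\|_p\le C\|A-B\|_p,\qquad1\le p\le\infty .
\end{equation}

\begin{lemma}\label{lem:haar}
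Let $F$ be $1$-Lipschitz in the $\ell^1$ norm, and let $H(\bx)=F(\lambda(P(A(\bx))))$. Then $\Var_UH(\bx)\le C$ and $|H(\bx)-H(\by)|\le C\|\bx-\by\|_1$ for all $\bx,\by\in Q$.
\end{lemma}

\begin{proof}
By \eqref{eq:lidskii} and \eqref{eq:poly} with $p=2$, $H(\bx)$ is a $C\sqrt N$-Lipschitz function of the unitaries. This gives the variance bound. The second bound follows in the same way with $p=1$.
\end{proof}

The next lemma converts A2 into information on individual eigenvalues.

\begin{lemma}\label{lem:move}
Let $X_N$ satisfy \eqref{eq:A2} and $\|X_N\|\le M$. Let $x$ and $y$ be independent copies of $\lambda(X_N)$, and let $\nu(\delta)=\#\{i:|x_i-y_i|>\delta\}$. Then, for all $\delta>0$,
\[
\big(\E\,\nu(\delta)^2\big)^{1/2}\le11\sqrt{KM}\,\delta^{-3/2}.
\]
\end{lemma}

\begin{proof}
We may assume $\delta<2M$. Divide $[-M,M]$ into $m=\lceil4M/\delta\rceil\le6M/\delta$ closed cells $I_k$ of length $\ell=2M/m\le\delta/2$. Let $f_k(t)$ be the length of $I_k\cap(-\infty,t]$, and put
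\[
\Delta_k=\sum_i\big(f_k(x_i)-f_k(y_i)\big).
\]
For any signs $\varepsilon_k$, the function $\sum_k\varepsilon_kf_k$ is $1$-Lipschitz, so $\E(\sum_k\varepsilon_k\Delta_k)^2\le2K$. Averaging over the signs gives $\sum_k\E\Delta_k^2\le2K$.

Say that $i$ \emph{crosses} $I_k$ if $I_k$ lies between $x_i$ and $y_i$. Suppose that $y_i\le\min I_k$ and $x_i\ge\max I_k$. Both vectors are ordered, so $f_k(y_l)=0$ for $l\le i$ and $f_k(x_l)=\ell$ for $l\ge i$. Hence every term of $\Delta_k$ is nonnegative. A crossing in the other direction makes every term nonpositive. In either case at most $|\Delta_k|/\ell$ indices cross $I_k$.

Each index counted by $\nu(\delta)$ crosses some cell. Therefore
\[
\E\,\nu(\delta)^2\le\ell^{-2}\,\E\Big(\sum_k|\Delta_k|\Big)^2\le\frac{2Km}{\ell^2}=\frac{Km^3}{2M^2}\le\frac{108KM}{\delta^3}.\qedhere
\]
\end{proof}

We now show that averaging over the unitaries turns a statistic of $\hat Z_N$ into linear statistics of the inputs, up to a controlled error. The estimate holds for each $N$ and needs no information on the spectra.

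\begin{lemma}\label{lem:linear}
Let $1<s<2$ and $\|f\|_{C^s}\le1$, and put $\Phi(\bx)=\E_U\Tr f(P(A(\bx)))$. For each $\by\in Q$ there are $g_1,\ldots,g_d\in C^1(\bR)$ with $\|g_j'\|_\infty\le C$ such that, for all $\bx\in Q$,
\[
\Big|\Phi(\bx)-\Phi(\by)-\sum_{j=1}^d\sum_{i=1}^N\big(g_j(x^j_i)-g_j(y^j_i)\big)\Big|\le C\|\bx-\by\|_s^s .
\]
Here $C$ depends only on $s$, $P$ and $M$.
\end{lemma}

\begin{proof}
Let $\alpha=s-1$. On tuples of self-adjoint matrices of norm at most $M$, the function $\Psi(A)=\Tr f(P(A))$ is continuously differentiable. Its derivative in the direction $H$ is $\sum_j\Tr(D_j(A)H_j)$. Here $D_j(A)$ is a fixed linear combination of terms $W_2(A)f'(P(A))W_1(A)$, one for each way of writing a monomial of $P$ as $W_1x_jW_2$. Thus $\|D_j(A)\|\le C$, and
\begin{equation}\label{eq:grad}
\|D_j(A)-D_j(B)\|_{p/\alpha}\le C\|A-B\|_p^\alpha,\qquad p\in\{s,\infty\}.
\end{equation}
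To obtain \eqref{eq:grad}, change one factor at a time. For the middle factor use Theorem~\ref{thm:AP} and \eqref{eq:poly}. For the outer factors use \eqref{eq:poly} and $\|T\|_{p/\alpha}\le\|T\|_p^\alpha\|T\|^{1-\alpha}$.

The exponent $s/\alpha$ is conjugate to $s$. Integrating the derivative of $\Psi$ along the segment from $A(\by)$ to $A(\bx)$, using \eqref{eq:grad} with $p=s$, and averaging over the unitaries, we get
\begin{equation}\label{eq:taylor}
\Big|\Phi(\bx)-\Phi(\by)-\sum_{j,i}c_i^j(\by)(x_i^j-y_i^j)\Big|\le C\|\bx-\by\|_s^s ,
\end{equation}
where $c_i^j(\by)=\E_U\big(U_j^*D_j(A(\by))U_j\big)_{ii}$. These numbers are the partial derivatives of $\Phi$, so they are real, and they are bounded by $C$.

Let $\tilde\by$ be obtained from $\by$ by exchanging $y_i^j$ and $y_k^j$. Multiplying $U_j$ on the right by a transposition matrix shows that $c_k^j(\by)=c_i^j(\tilde\by)$. Moreover $\|A(\by)-A(\tilde\by)\|_\infty=|y_i^j-y_k^j|$. By \eqref{eq:grad} with $p=\infty$,
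\[
|c_i^j(\by)-c_k^j(\by)|\le C|y_i^j-y_k^j|^\alpha .
\]
So $y_i^j\mapsto c_i^j(\by)$ is a well-defined, bounded, $\alpha$-H\"older function on a finite set. Extend it to $\bR$ with the same bounds, by McShane's formula followed by truncation, and let $g_j$ be a primitive of the extension. Then
\[
|g_j(x_i^j)-g_j(y_i^j)-c_i^j(\by)(x_i^j-y_i^j)|\le C|x_i^j-y_i^j|^s .
\]
Summing over $i$ and $j$ and using \eqref{eq:taylor} proves the lemma.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:upper}]
Let $\kappa_N$ be $N^{1-2s/3}$, $\log N$ or $1$ in the three cases, and let $\|f\|_{C^s}\le1$. Let $\bx$ be the random vector of truncated spectra, and let $\Phi$ be as in Lemma~\ref{lem:linear}. By Lemmas~\ref{lem:trunc} and~\ref{lem:haar} and the law of total variance, it suffices to show that $\Var\Phi(\bx)\le C\kappa_N^2$.

Let $\by$ be an independent copy of $\bx$. In the notation of Lemma~\ref{lem:move}, $\|x-y\|_s^s=s\int_0^{2M}\delta^{s-1}\nu(\delta)\,\mathrm d\delta$. That lemma and Minkowski's inequality give
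\[
\big(\E\|\bx-\by\|_s^{2s}\big)^{1/2}\le C\int_0^{2M}\delta^{s-1}\min\{N,\delta^{-3/2}\}\,\mathrm d\delta\le C\kappa_N .
\]
By Fubini's theorem the same bound holds for some nonrandom $\by\in Q$, which we now fix.

If $s=1$, Lemma~\ref{lem:haar} gives $|\Phi(\bx)-\Phi(\by)|\le C\|\bx-\by\|_1$, and we are done. If $s>1$, Lemma~\ref{lem:linear} writes $\Phi(\bx)$ as a constant, plus $d$ linear statistics with nonrandom test functions $g_j$, plus an error of $L^2$ norm at most $C\kappa_N$. The linear statistics have bounded variance by A2.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:clt}]
By Theorem~\ref{thm:MSS}, $Z$ has a second-order limit distribution. It satisfies A1 with the constant $M'$.

$(a)$ Let $F$ and $H$ be as in Lemma~\ref{lem:haar}. The function $\E_UH$ is $C$-Lipschitz in the $\ell^1$ norm in each of the independent vectors $x^1,\ldots,x^d$. The Efron--Stein inequality and A2$^*$ show that its variance is bounded. Adding the conditional variance gives $\Var F(\lambda(\hat Z_N))\le C$. By \eqref{eq:lidskii} and Lemma~\ref{lem:trunc} with $q(t)=t$, the same holds for $Z_N$.

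$(b)$ By Theorems~\ref{thm:DM} and~\ref{thm:realize}, we may replace each $X^{(j)}$ by an admissible ensemble which satisfies A2$^*$, has norm at most $M$, and has the same second-order limit distribution. By Theorem~\ref{thm:MSS} this does not change the limit distribution of $Z$. Now $(a)$ and Theorem~\ref{thm:DM} give an analytic pair on $[-M',M']$.

$(c)$ We return to the original ensembles. Fix $3/2<t<s$ and a smooth compactly supported function $\psi$ equal to $1$ on $[-M',M']$. Mollifications of $f$ converge to $f$ in $C_b^t$, and smooth functions are $C^2$ limits of polynomials on compact sets. Hence there are polynomials $q_k$ with $\|\psi(f-q_k)\|_{C^t}\to0$. By Lemma~\ref{lem:trunc} and Theorem~\ref{thm:upper},
\[
\limsup_{N\to\infty}\E\big(S_N(f)-S_N(q_k)\big)^2\le C\|\psi(f-q_k)\|_{C^t}^2 .
\]
For fixed $k$, $S_N(q_k)$ converges in moments, hence in law, to $\mathcal N(0,\rho_Z(q_k,q_k))$. By $(b)$, $\rho_Z(q_k,q_k)\to\rho_Z(f,f)$. Both assertions follow on letting $k\to\infty$.
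\end{proof}

In the last two proofs $X$ is a two-phase ensemble. The mean spectrum of $X_N$ does not depend on the phase $\zeta$, and we show that the mean spectrum of the free sum does. We then use that, for any square integrable random variable $S$,
\begin{equation}\label{eq:phase}
\Var S\ge\tfrac14\big(\E(S\mid\zeta=0)-\E(S\mid\zeta=1)\big)^2 .
\end{equation}
Throughout, $N$ is large.

\begin{proof}[\bf Proof of Theorem~\ref{thm:sharp}]
Take $a=1$, $L=2$, $m=\lfloor N^{1/3}\rfloor$ and $J=\lfloor m^2/4\rfloor$. Then $\delta^{-1}\le N^{2/3}$, $m^2\delta\to1$ and $n/N\to1$, so Lemma~\ref{lem:twophase} applies. Let $Y_N$ be a projection of rank $r=\lfloor m/200\rfloor$. Then $Y$ is admissible, and $Z_N=X_N+VV^*$, where $V$ consists of $r$ columns of a Haar unitary. Put $R(x)=V^*(x-X_N)^{-1}V$.

If $[x_1,x_2]$ contains no eigenvalue of $X_N$, then by \eqref{eq:inertia} the number of eigenvalues of $Z_N$ in $(x_1,x_2]$ is
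\begin{equation}\label{eq:count}
n_+(R(x_1)-1)-n_+(R(x_2)-1).
\end{equation}
In particular, an open interval free of eigenvalues of $X_N$ contains at most $r$ eigenvalues of $Z_N$.

$(a)$ Choose a smooth $\phi_N:\bR\to[0,1]$ which is supported in the $2J$ gaps $(a_k,a_{k+1})$, $J\le k<3J$, equals $1$ on the closed middle half of each of them, and satisfies $\|\phi_N^{(j)}\|_\infty\le C\delta^{-j}$ for $j=1,2$.

Suppose $\zeta=1$. The interval $(a_J,a_{3J})$ meets at most $J/2+2$ groups, so it contains at most $J+4$ occupied sites. Since $\phi_N$ vanishes at all sites,
\begin{equation}\label{eq:phase1}
\Tr\phi_N(Z_N)\le(J+5)r .
\end{equation}

Suppose $\zeta=0$, and put $G(x)=\tr(x-X_N)^{-1}$. For $\theta\in\{1/4,3/4\}$, uniformly in $J\le k<3J$,
\begin{align*}
G(a_k+\theta\delta)&=\frac nN\sum_{l=1}^{4J}\frac1{k-l+\theta}+o(1)\\
&=\pi\cot(\pi\theta)+\log\frac k{4J-k}+o(1).
\end{align*}
Let $x_1=a_k+\delta/4$ and $x_2=a_k+3\delta/4$. As $\pi-\log3>2$, we get $G(x_1)\ge2$ and $G(x_2)\le-2$. Next, $\sum_{l\in\mathbb Z}(l+\theta)^{-2}=2\pi^2$, so at both points
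\[
\Tr(x-X_N)^{-2}\le2\pi^2m\delta^{-2}+N\le21N^2/m .
\]
By \eqref{eq:haar}, it follows that $\E_U\|R(x)-G(x)\|_2^2\le22r^2/m\le r/8$. Thus on average at most $r/8$ eigenvalues of $R(x)$ are at distance $1$ or more from $G(x)$. The mean of \eqref{eq:count} is therefore at least $3r/4$. Summing over the gaps gives
\[
\E(\Tr\phi_N(Z_N)\mid\zeta=0)\ge\tfrac32Jr .
\]
Since $Jr\sim N/800$, this together with \eqref{eq:phase1} and \eqref{eq:phase} yields a constant $0<c_0<1$ such that
\begin{equation}\label{eq:macro}
\E S_N(\phi_N)^2\ge c_0N^2 .
\end{equation}
As $\|\phi_N\|_{C^s}\le C\delta^{-s}\le CN^{2s/3}$, part $(a)$ follows.

$(b)$ Let $h_N=\phi_N/N$, so that $\|h_N'\|_\infty\le CN^{-1/3}$ and $\|h_N''\|_\infty\le CN^{1/3}$. For a sequence with $N_{l+1}\ge2N_l$, let $f=\sum_lh_{N_l}$ and let $f_l$ be the sum of the first $l$ terms. Then $f$ is supported in $[1,2]$, and
\[
|f'(x)-f'(y)|\le C\sum_l\min\{N_l^{-1/3},N_l^{1/3}|x-y|\}\le C|x-y|^{1/2}.
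\]
So $f\in C_b^{3/2}$. Also $\|f_l'\|_\infty\le CN_1^{-1/3}$.

Let $\varepsilon=c_0/5$. By Theorem~\ref{thm:clt}$(b)$, we can take $N_1$ so large that $\rho_Z(f_l,f_l)<\varepsilon^2$ for all $l$, whatever the later terms are. Given $N_1,\ldots,N_l$, the function $f_l$ is smooth. So Theorem~\ref{thm:clt}$(c)$ provides $N_l'>N_l$ such that $\E S_N(f_l)^2\le\varepsilon^2$ for all $N\ge N_l'$. Choose $N_{l+1}\ge2N_l'/\varepsilon$.

With these choices $0\le f-f_l\le\varepsilon/N_l'$, and hence $|S_N(f-f_l)|\le\varepsilon$ for $N\le N_l'$. It follows that
\[
\E|S_{N_l'}(f)|\le2\varepsilon,\qquad\E|S_{N_l}(f)-S_{N_l}(h_{N_l})|\le2\varepsilon .
\]
On the other hand $|S_N(h_N)|\le1$, so \eqref{eq:macro} gives $\E|S_N(h_N)|\ge5\varepsilon$. Therefore $\E\min\{|S_N(f)|,1\}$ is at most $2\varepsilon$ along $(N_l')$ and at least $3\varepsilon$ along $(N_l)$. Hence $S_N(f)$ has no limit in law.
\end{proof}

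\begin{proof}[\bf Proof of Theorem~\ref{thm:every}]
Let $M$ and $K$ be the constants in A1 and A2 for $Y$. Our test functions will be bounded by $1$, so, as in Lemma~\ref{lem:trunc}, we may replace $Y_N$ by $\chi(Y_N)$. This changes neither $\mu_Y$ nor $K$.

Take $a=2M+2$, $m=\lfloor N^{1/5}/\log N\rfloor$ and $J=m^2$. The integer $L$ is fixed in Step~1. Then $n=2Lm^3=o(N^{3/5})$, Lemma~\ref{lem:twophase} applies, and $w=\sqrt{m/N}$ satisfies
\begin{equation}\label{eq:small}
w\delta^{-1}\log N\to0 .
\end{equation}
Let $D$ be the nonzero $n\times n$ corner of $X_N$, and let $V$ consist of the first $n$ columns of $U_N^*$. Then $U_N^*Z_NU_N=Y_N+VDV^*$. Fix $x\in I=[M+1,3M+4]$ and write $(x-Y_N)^{-1}=\tau+T$, with $\tau$ scalar and $\Tr T=0$. Note that $\|T\|\le1$. By \eqref{eq:inertia},
\[
n_+(Z_N-x)=n_+(H),\qquad H=\tau-D^{-1}+B,\qquad B=V^*TV .
\]

\emph{Step 1: the blocks of $B$.} Condition on $\zeta$ and $D$. Split $\bC^n$ into the eigenspaces of $D$, indexed by the occupied sites. They all have dimension $b$, where $b=m$ if $\zeta=0$ and $b=Lm$ if $\zeta=1$. Let $B_{kl}$ be the corresponding blocks of $B$.

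For a fixed unit vector $v$, the vector $Vv$ is uniform on the sphere, so L\'evy's inequality gives $\bP(|\langle v,Bv\rangle|>t)\le2e^{-cNt^2}$. Apply this to a $1/4$-net, of size at most $9^{4b}$, of the unit sphere of the sum of two eigenspaces. We obtain an absolute constant $C_0\ge1$ such that
\begin{equation}\label{eq:block}
\bP\big(\|B_{kl}\|>C_0\sqrt{b/N}\big)\le2e^{-b}.
\end{equation}
Let $G(x)=\E\tau$. By A2, $\Var\tau\le K/N^2$. Let $\Omega$ be the event that $|\tau-G(x)|\le w$ and that all blocks of $B$ have norm at most $C_0\sqrt{b/N}$. Then
\begin{equation}\label{eq:bad}
n\,\bP(\Omega^c)\le n\Big(\frac K{Nm}+2N^2e^{-m}\Big)\to0 .
\end{equation}

We also need a lower bound for a diagonal block. We have
\[
\tr T^2\ge(4M+4)^{-4}\big(\tr Y_N^2-(\tr Y_N)^2\big),
\]
and the mean of the last factor tends to the variance of $\mu_Y$, which is positive. Let $\theta$ be a uniformly chosen eigenvalue of $\sqrt{N/b}\,B_{kk}$. By \eqref{eq:haar} and \eqref{eq:block},
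\[
\E\theta=0,\qquad\E\theta^2\ge\tfrac12\E\tr T^2\ge c,\qquad\E\theta^4\le2C_0^4 .
\]
Hence $\E\theta_+=\frac12\E|\theta|\ge\frac12(\E\theta^2)^{3/2}(\E\theta^4)^{-1/2}\ge c$. The Paley--Zygmund inequality gives $\bP(\theta>c_1)\ge c_1$, with $c_1>0$ independent of $x$ and $L$. Fix $L\ge2$ with $c_1\sqrt L\ge6C_0$. Then, if $\zeta=1$ and $a_k$ is occupied, the block $B_{kk}$ has on average at least $c_1Lm$ eigenvalues above $6C_0w$.

\emph{Step 2: eigenvalue counts.} On $I$ the function $G$ is strictly decreasing and $1$-Lipschitz, and its range contains $[(2M+4)^{-1},(2M+1)^{-1}]$. By \eqref{eq:small}, the sets
\[
I_k=\{x\in I:3C_0w\le a_k^{-1}-G(x)\le4C_0w\},\qquad1\le k\le\delta^{-1},
\]
are therefore disjoint intervals of length at least $w$. Let $x\in I_k$, and let $n_k$ be the number of eigenvalues of $D$ larger than $a_k$. We work on $\Omega$, where
\[
-5C_0w\le\tau-a_k^{-1}\le-2C_0w .
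\]
For $l\ne k$, the block $H_{ll}$ is definite with the sign of $l-k$, and its eigenvalues have modulus at least $e_l=c\delta|l-k|$. Put $e_k=w$. By the Cauchy--Schwarz inequality, the off-diagonal blocks contribute to $\langle v,Hv\rangle$ at most
\[
C_0\sqrt L\,w\sum_{l\ne l'}\|v_l\|_2\|v_{l'}\|_2\le C_0\sqrt L\,(2\eta+\eta^2)^{1/2}\sum_le_l\|v_l\|_2^2
\]
in modulus, where $\eta=w\sum_{l\ne k}e_l^{-1}$. By \eqref{eq:small}, $\eta\to0$. So this contribution is at most $\frac12\sum_le_l\|v_l\|_2^2$.

If $\zeta=0$, then $H_{kk}\le-w$. Hence $H$ is negative definite on the sum of the eigenspaces with $l\le k$, and $n_+(H)\le n_k$.

If $\zeta=1$, let $E$ be the span of the eigenvectors of $B_{kk}$ with eigenvalue above $6C_0w$, and let $E=\{0\}$ when $a_k$ is unoccupied. On $E$ we have $H_{kk}\ge w$. Hence $H$ is positive definite on the sum of $E$ and the eigenspaces with $l>k$, and $n_+(H)\ge n_k+\dim E$.

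The mean of $n_k$ is the same in both phases, and $a_k$ is occupied with probability $1/L$ when $\zeta=1$. By Step~1 and \eqref{eq:bad}, uniformly in $x\in\bigcup_kI_k$,
\begin{equation}\label{eq:excess}
\E\big(n_+(Z_N-x)\mid\zeta=1\big)-\E\big(n_+(Z_N-x)\mid\zeta=0\big)\ge c_1m-o(1).
\end{equation}

\emph{Step 3: the test function.} Take a smooth $\psi\ge0$ supported in $(0,1)$ with integral $1$, and intervals $[y_k,y_k+w]\subset I_k$. Let $f$ vanish at $-\infty$ and have derivative $\sum_k\psi((x-y_k)/w)$. Then $\|f\|_\infty=w/\delta\le1$ and $\|f\|_{C^s}\le Cw^{1-s}$. Since $\Tr f(Z_N)=\int f'(x)\,n_+(Z_N-x)\,\mathrm dx$, it follows from \eqref{eq:excess} and \eqref{eq:phase} that
\[
v_N(s)\ge c\,(mw^s/\delta)^2\ge c\,m^{6+s}N^{-s}\ge cN^{(6-4s)/5}(\log N)^{-8}.\qedhere
\]
\end{proof}

\section{Summary and Concluding Remarks}\label{sec:end}

For admissible ensembles, the limiting objects and the matrices behave differently under free addition. The limits are exactly the symmetric positive semidefinite analytic pairs (Theorem~\ref{thm:realize}), and this class is closed under $\boxplus_2$ (Corollary~\ref{cor:conv}). The class of ensembles is not closed. The CLT passes to free sums, and to polynomials, on $C_b^s$ for $s>3/2$ (Theorem~\ref{thm:clt}), and in general for no smaller exponent (Theorem~\ref{thm:sharp}). Replacing A2 by A2$^*$ gives a closed class with the same set of limits.

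We have not considered the third question of \cite{DM}, which concerns bi-free probability. Our estimates also leave two gaps.

\vspace{10pt}

\noindent{\bf Question A.} At $s=3/2$ the CLT can fail, but our bounds place the worst-case variance only between a constant and $(\log N)^2$. Is $v_N(3/2)$ bounded for the free sum of admissible ensembles?

\vspace{10pt}

\noindent{\bf Question B.} When $Y$ is the GUE and $X$ is admissible, is the exponent $(6-4s)/5$ in Theorem~\ref{thm:every} the largest possible?

\end{document}
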